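# On containment of sparse faults in switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Motivated by cascading failures in engineering networks, we ask how large the state of a linear system must become after a sparse change of its parameters, before feedback can learn enough to stop the growth. First, for \(n\) states and an unknown change with \(s\) entries per row and gain \(\gamma>1\), we show that the smallest peak a randomized controller can guarantee is \(\exp\big((1+o(1))\sqrt{2s\log\gamma\,\log n}\big)\). Sparsity thus reduces the exponential transient of black-box control to one that is smaller than every power of \(n\) and larger than every power of \(\log n\). Second, for \(k\) changed entries in total and sufficiently large gain, we determine the logarithm of the optimal peak up to absolute constants. Its order does not depend on \(n\), and it is \(\sqrt k\log\gamma\) when the rows are unrestricted.

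**Key Words:** Adaptive Control, Fault Localization, Minimax Lower Bound.

## 1 Introduction

A fault in a power grid or a similar network can turn small disturbances into a cascade. The controller has to learn about the fault from data, and the cascade grows while the data are collected. The number of samples matters because it determines how large the state becomes.

Yuan, Nakahira and Tomlin [1] model a fault as a sparse switch of the parameters of a known linear system, with the aim of locating it in time to prevent a cascade. Their finite-sample guarantee assumes that the change has gain below one. They also observe in experiments that the required number of samples follows the number of faults at a node more than the dimension. We take up the question behind their work: when the gain exceeds one, how much damage is unavoidable?

Previous studies of sparse identification need \(O(\log n)\) samples, but assume stability or a stabilizing controller [2, 3]. Input design for parametric faults aims at detection [9]. Without a stabilizing controller, Chen and Hazan [4] incur a transient exponential in the dimension, and prove that \(2^{\Omega(n)}\) is unavoidable for dense systems even with full actuation. Better bounds are known when few modes are unstable [5, 6] or when the interconnection graph is known [7]. Ho [8] finds the exact minimax peak in the scalar case. A row-sparse fault has an unknown graph and can create \(n\) unstable modes, and we know of no earlier subexponential bound for it. Even \(O(\log n)\) samples would give only a polynomial bound.

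The answer has a simple explanation. After \(t\) steps the cascade has size \(\gamma^t\), so one measurement with unit noise carries about \(t\log\gamma\) nats. Locating \(s\) entries takes \(s\log n\) nats. These have accumulated after \(M\) steps when \(\frac12M^2\log\gamma=s\log n\), and the state then has size \(\gamma^M\). The main work is to prove that no controller does better, by stronger probing, by selective probing, or by cancelling the part of the fault it has already learned.

The contributions are as follows.

**Sharp peak for row-sparse faults:** Theorem 4.1 determines the logarithm of the minimax peak, including its leading constant.

**Dimension-free peak for \(k\) faults:** Theorem 4.2 gives matching non-asymptotic bounds in which the size of the network does not appear.

**Algorithms for containment:** The controllers do not know the switching time and do not probe before the switch. The \(\exp(O(\sqrt{\log n}))\) bound extends to underactuated systems with actuator faults (Appendix B).

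Several ingredients have precedents. Probes that dominate the current state, and the lower bound for a dense block, follow [4]. Tracking the growth of a conditional density is the idea behind data-rate theorems [10]. Lemma 6.2 is a relative of the leftover hash lemma [11], Section 6.3 establishes a closed-loop analogue of the all-or-nothing effect in sparse regression [12], and hashing coordinates is standard in sketching [13].

**Notations.** \(\|x\|=\max_i|x_i|\), and for a matrix \(\|\cdot\|\) is the induced norm, the largest absolute row sum. \(\|\cdot\|_2\) is the Euclidean or spectral norm. \(\Delta_i\) is row \(i\) of \(\Delta\), \(\theta[j]\) is entry \(j\) of \(\theta\), and \(e_j\) is a basis vector. Logarithms are natural. The positive constants \(c,C\) may change from line to line.

## 2 Preliminary – spread of a probability density –

The lower bounds measure how unpredictable a state is through the following quantity.

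**Definition 2.1** [Excess] For a random variable \(Y\) with density \(q\), and \(\lambda>0\), let \(\Psi_\lambda(Y)=\Psi_\lambda(q)=\int(q-\lambda)_+\).

The excess lies in \([0,1]\). It is convex in \(q\), invariant under translation, and nonincreasing in \(\lambda\).

**Proposition 2.2** (i) For every real \(y_0\) and \(P>0\),
\[
\mathbb P(|Y-y_0|\le P)\le\Psi_\lambda(q)+2P\lambda,\quad \mathbb P(q(Y)\le\lambda)\le1-\Psi_\lambda(q),\quad \mathbb P(q(Y)>2\lambda)\le2\Psi_\lambda(q).
\]
(ii) Let \(Y=\sum_{j=1}^dc_jX_j+W\), with independent terms, \(c_j>0\), and each \(X_j\) having a density. Then
\[
\Psi_{d\lambda/\min_jc_j}(Y)\le\prod_j\Psi_\lambda(X_j),\qquad \Psi_{\sqrt2\lambda/\|c\|_2}(Y)\le\sum_j\Psi_\lambda(X_j).
\]

Proof: For (i), use \(q\le\lambda+(q-\lambda)_+\), then \(1-\Psi_\lambda(q)=\int\min(q,\lambda)\), and then \(q\le2(q-\lambda)\) where \(q>2\lambda\).

For (ii), split the density \(q_j\) of \(X_j\) into a low part \(\min(q_j,\lambda)\) and a high part \((q_j-\lambda)_+\), and expand the convolution. The terms whose first low factor is the \(j\)-th sum to at most \(\lambda/c_j\). The one remaining term has mass \(\prod_j\Psi_\lambda(X_j)\). This gives the first inequality.

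If independent variables have densities at most \(\lambda\), their combination with coefficient vector \(c\) has density at most \(\sqrt2\lambda/\|c\|_2\) (Rogozin and Ball; see [14, Theorem 1.2]). Each low part is dominated by such a density. Hence the term with only low factors obeys this bound, and the other terms have total mass at most \(\sum_j\Psi_\lambda(X_j)\). □

## 3 Problem description

We consider the switched system
\[
x(t+1)=\big(A+\mathbf 1_{\{t\ge T\}}\Delta\big)x(t)+u(t)+w(t),\qquad x(0)=0,\quad\|w(t)\|\le1, \tag{1}
\]
with \(x(t)\in\mathbb R^n\). This is the fully measured and actuated model of [1, Section 5], with bounded disturbances in place of Gaussian ones. The nominal matrix \(A\) is known and arbitrary. The switching time \(T\) and the fault \(\Delta\) are fixed but unknown. The fault has at most \(k\) nonzero entries, at most \(s\) in each row, and \(\|\Delta\|\le\gamma\).

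A controller chooses \(u(t)\) from \(x(0),\dots,x(t)\) and private random numbers. The disturbance \(w(t)\) may be random, and may depend on \(\Delta\), \(T\), and all states and inputs up to time \(t\).

We write \(u(t)=-Ax(t)+v(t)\) and call \(y(t+1)=x(t+1)-v(t)\) the *residual*. After the switch,
\[
x(t+1)=v(t)+y(t+1),\qquad y(t+1)=\Delta x(t)+w(t). \tag{2}
\]

**Definition 3.1** [Minimax peak] \(V(n,k,s,\gamma)\) is the infimum of the levels \(P\) for which some controller achieves \(\mathbb P(\sup_t\|x(t)\|\le P)\ge\frac12\) for every admissible fault, switching time and disturbance.

**Example 1** Suppose that a controller keeps \(v_i=0\) as long as all residuals of row \(i\) have been zero. Certainty equivalence with a Lasso estimate has this property. Let \(n>k\), \(T=0\), and \(\Delta_{i+1,i}=\gamma\) for \(i\le k\), and let the only disturbance be \(w(0)=e_1\). By induction, node \(i\) is at rest before time \(i\), and \(x_i(i)=\gamma^{i-1}\). The peak is at least \(\gamma^k\), because each link is discovered one step too late.

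We address two questions.

**Row-sparse faults:** How does \(V\) grow with \(n\) when every row may change?

**Few faults:** How does \(V\) depend on \(k\), and does the size of the network matter?

## 4 Minimax peak of switched linear systems

**Theorem 4.1** Fix an integer \(s\ge1\) and \(\gamma>1\). As \(n\to\infty\),
\[
\log V(n,ns,s,\gamma)=(1+o(1))\sqrt{2s\log\gamma\,\log n}.
\]
If \(\log P\) exceeds this value by a fixed factor, the level \(P\) can be kept with probability tending to one. If it is smaller by a fixed factor, the worst-case probability of keeping it tends to zero for every controller. This remains true when \(T=0\) is known and the disturbances are independent and uniform on \([-1,1]\).

**Theorem 4.2** Let \(1\le s\le n\), \(1\le k\le ns\), \(r=\min(s,\lfloor\sqrt k\rfloor)\) and \(\gamma\ge4r\). With absolute constants \(c,C\),
\[
c\,\Phi\le\log V(n,k,s,\gamma)\le C\,\Phi,\qquad \Phi=r\log\gamma+\sqrt{r\log\gamma\,\log k}.
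\]

**Remark 1** For \(\gamma<1\), the choice \(v=0\) gives \(V\le1/(1-\gamma)\). Theorem 4.1 covers every gain above one.

**Remark 2** With \(A=0\) and \(T=0\), Theorem 4.1 concerns the stabilization of a completely unknown row-sparse matrix.

**Remark 3** The condition \(\gamma\ge4r\) allows each of \(r\) entries in a row to have size 4. For \(s\ge\sqrt k\), Theorem 4.2 gives \(V=\gamma^{\Theta(\sqrt k)}\). For \(s=1\) and fixed \(\gamma\), it gives \(\exp(\Theta(\sqrt{\log k}))\), against \(\gamma^k\) in Example 1.

The upper bounds are proved in Section 5 and the lower bounds in Section 6.

## 5 Switched systems containment

### 5.1 Identification

Both controllers apply \(v=0\) until \(\|x(t)\|>1\). This can only happen after the switch, and if it never happens there is nothing to do. We relabel that time as \(0\), so that \(\|x(0)\|\le\gamma+1\).

They then apply \(M\) random probes with \(\|v(t-1)\|\le\gamma^t\), followed by \(v(M)=0\). The probes grow as fast as the cascade and add little to it: by (2),
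\[
\|x(t)\|\le Z_t:=\gamma^t(\gamma+1+2t),\qquad 0\le t\le M+1. \tag{3}
\]
Let \(\Theta(N,r)\) be the set of \(\theta\in\mathbb R^N\) with at most \(r\) nonzero entries and \(\|\theta\|_1\le\gamma\). The following lemma, proved in Appendix A, shows that wrong rows are unlikely to fit the data.

**Lemma 5.1** For \(1\le t\le M\), let \(z(t)=p(t)+g(t)\in\mathbb R^N\), where \(p(t)\) is uniform on \([-\gamma^t,\gamma^t]^N\) and independent of \(g(1),\dots,g(t),p(1),\dots,p(t-1)\). Suppose \(\|z(t)\|\le Z_M\). Fix \(0<\eta\le1\) and vectors \(\theta_1^*,\dots,\theta_d^*\). Consider the event that there are \(\theta_a\in\Theta(N,r)\) and indices \(j_a\) such that, for all \(a\le d\),

1. \(|(\theta_a-\theta_a^*)\cdot z(t)|\le8\gamma\) for all \(t\le M\);
2. \(|\theta_a[j_a]-\theta_a^*[j_a]|>\eta\);
3. \(\theta_{a'}[j_a]=\theta^*_{a'}[j_a]=0\) for all \(a'\ne a\).

Its probability is at most \(\zeta^d\), where
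\[
\zeta=(5\gamma rZ_MN/\eta)^r\,(18\gamma/\eta)^M\,\gamma^{-M^2/2}.
\]

To remove the dependence on \(n\), Algorithm 1 gives the same probe to all nodes in a hash bucket. It uses \(r\) from Theorem 4.2, a failure probability \(\delta\le\frac12\), and
\[
N=\lceil4k^2/\delta\rceil,\qquad M=\Big\lceil C\Big(r+\sqrt{r\log(k/\delta)/\log\gamma}\Big)\Big\rceil .
\]

**Algorithm 1** Containment of faults by growing probes

1. *Hash.* Draw a uniformly random map \(h:[n]\to[N]\). For \(y\in\mathbb R^n\), let \(F(y)[b]\) be the sum of those \(y_j\) with \(h(j)=b\) and \(|y_j|>1\).
2. *Probe.* For \(t=1,\dots,M\), draw \(p(t)\) uniformly from \([-\gamma^t,\gamma^t]^N\) and apply \(v_j(t-1)=p(t)[h(j)]\). Apply \(v(M)=0\).
3. *Fit.* For each row \(i\), choose \(\hat\theta_i\in\Theta(N,r)\) such that
\[
\big|y_i(t+1)-\hat\theta_i\cdot\big(p(t)+F(y(t))\big)\big|\le\gamma+1,\qquad1\le t\le M, \tag{4}
\]
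taking \(\hat\theta_i=0\) if possible. Let \(H\) be the set of rows with no solution.
4. *Measure.* For each \(j\in H\) in turn, apply \(v(t)=Re_j\) with \(R=2\gamma^5(\gamma\|x(t)\|+1)\), and then \(v(t+1)=0\). Set \(\hat\Delta_{ij}=y_i(t+2)/R\).
5. *Regulate.* From then on, apply \(v_i=-\hat\theta_i\cdot F(x)\) for \(i\notin H\), and \(v_i=-\sum_{j\in H}\hat\Delta_{ij}x_j\) for \(i\in H\).

### 5.2 Performance guarantee – any number of faults –

Taking \(\delta=\frac12\) in the next statement gives the upper bound of Theorem 4.2.

**Proposition 5.2** Under the assumptions of Theorem 4.2, with probability at least \(1-\delta\), Algorithm 1 achieves \(\sup_t\|x(t)\|\le\gamma^{CM}\) and \(\limsup_t\|x(t)\|\le10\gamma^2\).

Proof: Call a node *involved* if its row or its column of \(\Delta\) is nonzero. There are at most \(2k\) involved nodes, so \(h\) is injective on them with probability at least \(1-\delta/2\). Condition on such an \(h\), and put \(\theta_i^*[b]=\sum_{h(j)=b}\Delta_{ij}\).

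A node with a zero row has \(|y_j|\le1\) and contributes nothing to \(F(y)\). Hence, for every involved \(j\), entry \(h(j)\) of \(p(t)+F(y(t))\) is within 1 of \(x_j(t)\). It follows that \(\theta_i^*\) satisfies (4). Rows in \(H\) therefore have more than \(r\) nonzero entries. If \(r=s\) there are none. Otherwise \(k<(r+1)^2\), so in both cases \(|H|\le r\).

Put \(g(t)[b]=\sum_{h(j)=b}\Delta_jx(t-1)\) and \(z(t)=p(t)+g(t)\). Then \(\|z(t)\|\le Z_M\) and \(\|F(y(t))-g(t)\|\le2\). Any solution of (4) thus satisfies
\[
|(\hat\theta_i-\theta_i^*)\cdot z(t)|\le2(\gamma+1)+4\gamma\le8\gamma .
\]
Apply Lemma 5.1 with \(d=1\) and \(\eta=\gamma^{-5}\). Since \(Z_M\le\gamma^{2M+1}\),
\[
\log\zeta\le r\log N+C'rM\log\gamma-\tfrac12M^2\log\gamma
\]
with an absolute \(C'\). Our choice of \(M\) gives \(k\zeta\le\delta/2\). Zero rows have \(\hat\theta_i=0\), so a union bound is needed over at most \(k\) rows.

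With probability at least \(1-\delta\), then, \(\|\hat\theta_i-\theta_i^*\|\le\gamma^{-5}\) for all \(i\notin H\). This difference has at most \(r+\min(s,k)\le\gamma^2\) nonzero entries, so its \(\ell_1\) norm is at most \(\gamma^{-3}\).

In step 4, \(y(t+2)=R\Delta e_j+\Delta y(t+1)+w(t+1)\), which gives \(|\hat\Delta_{ij}-\Delta_{ij}|\le\gamma^{-4}\). Each of the at most \(r\) measurements multiplies \(\|x\|+1\) by at most \(\gamma^8\).

In step 5, nodes with zero rows have \(|x_j|\le1\). Hence \(\|F(x)\|\le\|x\|\), and \(|F(x)[h(j)]-x_j|\le1\) for involved \(j\). With \(X(t)=\max_{j\notin H}|x_j(t)|\), we obtain
\[
|x_i(t+1)|\le\begin{cases}\gamma^{-3}\|x(t)\|+\gamma+1,&i\notin H,\\ \gamma^{-3}\|x(t)\|+\gamma X(t)+1,&i\in H.\end{cases}
\]
Since \(\gamma\ge4\), the quantity \(W=\max(\|x\|,4\gamma X)\) satisfies \(W(t+1)\le W(t)/2+5\gamma^2\). Together with (3), this proves both claims. □

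### 5.3 Performance guarantee – sharp constant –

A union bound over all \(n\) rows would give \(s+1\) in place of \(s\) in Theorem 4.1. We stop probing earlier, while some entries are still unknown, and then learn enough of them to break every feedback loop.

Proof: (Theorem 4.1, upper bound) Fix \(\varepsilon>0\), \(d=\lceil10/\varepsilon\rceil\), and a small \(\eta>0\) to be chosen in terms of \(d,s,\gamma\). Let
\[
M=\Big\lceil\sqrt{2(1+\varepsilon)s\log n/\log\gamma}\,\Big\rceil,
\]
and apply independent probes \(v(t-1)=p(t)\), uniform on \([-\gamma^t,\gamma^t]^n\).

A *candidate* for row \(i\) is a \(\theta\in\Theta(n,s)\) with \(|y_i(t+1)-\theta\cdot x(t)|\le1\) for \(1\le t\le M\). The true row is a candidate. With \(z(t)=p(t)+\Delta x(t-1)\), every candidate satisfies \(|(\theta-\Delta_i)\cdot z(t)|\le2+2\gamma\). Lemma 5.1 applies with \(N=n\), \(r=s\) and \(\zeta\le n^{-\varepsilon s+o(1)}\).

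Call \((i,j)\) *undecided* if two candidates for row \(i\) differ by more than \(2\eta\) at \(j\). One of them then differs from \(\Delta_{ij}\) by more than \(\eta\). The undecided pairs are the edges \(i\to j\) of a digraph \(U\) known to the controller.

Fix rows \(i_1,\dots,i_d\), with repetitions allowed. Suppose that the pairs \((i_a,j_a)\) are undecided for some distinct columns \(j_a\), and choose candidates \(\theta_a\) that are wrong at \(j_a\). The supports of \(\theta_a\) and \(\Delta_{i_a}\) together contain at most \(2s\) of these columns. A digraph of out-degree at most \(2s\) can be properly colored with \(4s+1\) colors. So at least \(d/(4s+1)\) of the indices satisfy condition 3 of Lemma 5.1 among themselves. The supposed event therefore has probability at most \(2^d\zeta^{d/(4s+1)}\le n^{-2+o(1)}\).

Take a union bound over the \(n\) constant sequences of rows, and over the at most \(ns^d\) paths in the support of \(\Delta\). With probability \(1-o(1)\):

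(a) every node has out-degree less than \(d\) in \(U\);

(b) the graph \(U\cap\operatorname{supp}\Delta\) has no simple path with \(d\) edges, and so all its cycles have length at most \(d\).

Color the nodes so that distinct \(j,j'\) receive different colors whenever \(j'\) is reachable from \(j\) in at most \(d\) steps of \(U\). By (a), \(2d^{d+1}+1\) colors suffice. For each color class in turn, apply \(R\) times its indicator vector, with \(R=2\gamma(\gamma\|x(t)\|+1)/\eta\), and then a zero input. As in step 4 of Algorithm 1, this measures the sum of each row over that class within \(\eta\). These probes multiply \(\|x\|+1\) by a constant.

Define \(\hat\Delta\) as follows. On the decided entries of a row, use one fixed candidate, with total error at most \(4s\eta\). If an undecided entry is the only undecided entry of its color in its row, obtain it from the measured sum, with error at most \((4s+1)\eta\). Set the other entries to zero. Then \(\Delta-\hat\Delta=Q+E\), where \(Q\) is the restriction of \(\Delta\) to those other entries, \(\|Q\|\le\gamma\), and \(\|E\|\le(d+1)(4s+1)\eta\).

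Suppose that \(i\to j\) lies on a cycle of \(U\cap\operatorname{supp}\Delta\). By (b), every other out-neighbor of \(i\) in \(U\) is reachable from \(j\) within \(d\) steps, and so has a different color from \(j\). Thus \(Q_{ij}=0\). The graph of \(Q\) is therefore acyclic, and (b) gives \(Q^d=0\).

Choose \(\eta\) so small that \(\|(Q+E)^d\|\le\frac12\). The feedback \(v=-\hat\Delta x\) then keeps the state below a constant times \(Z_{M+1}\) forever. Since \(\log Z_{M+1}=(1+o(1))M\log\gamma\) and \(\varepsilon\) is arbitrary, the claim follows. □

## 6 Fundamental limitations

### 6.1 A random fault

Let \(T=0\). It suffices to bound the success probability for a random fault and random disturbances. By conditioning on its random numbers, we may assume that the controller is deterministic.

Fix \(m\le n\) and positive weights \(a_1,\dots,a_s\) with sum at most \(\gamma\). For \(J=(j_1,\dots,j_s)\in[m]^s\), put \(\theta_J=\sum_la_le_{j_l}\). Each row \(i\le m\) independently draws a uniform tuple \(J_i\) of *parents* and sets \(\Delta_i=\theta_{J_i}\). The other rows are zero. The disturbances are independent with density \(\varphi=\frac12\mathbf 1_{[-1,1]}\).

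Let \(\mathcal F_t\) be generated by \(x(0),\dots,x(t)\). For a level \(P\), let \(\mathcal E_t\) be the event that \(\|x(t')\|\le P\) for all \(t'\le t\). Define
\[
S_{i,t}=\{J:\ |y_i(t')-\theta_J\cdot x(t'-1)|\le1\text{ for }1\le t'\le t\}.
\]
Let \(S^l_{i,t}\) consist of the tuples in \(S_{i,t}\) that agree with \(J_i\) in position \(l\). Let \(\pi_{i,t}\) and \(\pi^l_{i,t}\) be the uniform laws on these two sets. Put
\[
q_{i,t}(y)=\sum_J\pi_{i,t-1}(J)\,\varphi\big(y-\theta_J\cdot x(t-1)\big),\qquad \psi_t(\lambda)=\frac1m\sum_{i\le m}\Psi_\lambda(q_{i,t}).
\]
Note that \(\psi_t(\lambda)=0\) for \(\lambda\ge\frac12\). The proofs of Lemmas 6.1–6.4 are in Appendix A.

**Lemma 6.1** Given \(\mathcal F_t\), the tuples \(J_i\) are independent with laws \(\pi_{i,t}\). Given \(\mathcal F_{t-1}\), the pairs \((J_i,y_i(t))\) are independent, and \(y_i(t)\) has density \(q_{i,t}\). Moreover,
\[
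|S_{i,t}|=2q_{i,t}(y_i(t))\,|S_{i,t-1}|,\qquad \mathbb E\big[\mathbf 1_{\mathcal E_t}/|S_{i,t}|\big]\le P^tm^{-s}. \tag{5}
\]

The next lemma says that seeing the state does not help to predict the contribution of a parent whose identity is unknown.

**Lemma 6.2** Fix \(i\), \(t\ge1\) and \(L\ge1\). Let \(\pi\) be \(\pi_{i,t}\) or \(\pi^l_{i,t}\), and put
\[
G(\pi)=\{i\}\cup\{j:\pi(j\in J)>1/L\},\qquad q=\sum_J\pi(J)\varphi(\,\cdot-\theta_J\cdot x(t)).
\]
Then \(|G(\pi)|\le sL+1\). There is a random \(\xi\ge0\) with \(\mathbb E\xi\le(\gamma P+1)\sqrt{s/L}\) such that, on \(\mathcal E_t\) and for all \(\lambda\),
\[
\Psi_\lambda(q)\le\sum_J\pi(J)\,\Psi_\lambda\Big(\sum_{j\notin G(\pi)}\theta_J[j]X_j+W\Big)+\xi,
\]
where \(X_j\sim q_{j,t}\) and \(W\sim\varphi\) are independent.

Finally, let \(D\) be the largest number of times that one node occurs as a parent, and let \(D_t=\mathbb E[D\mid\mathcal F_t]\). A Chernoff bound gives \(\mathbb P(D\ge2s+\log m+z)\le e^{-z}\), so \(\mathbb ED^2\le C(s+\log m)^2\). By Lemma 6.1,
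\[
\frac1m\sum_i\sum_J\pi_{i,t}(J)\sum_l\Psi_\lambda(q_{j_l,t})\le D_t\,\psi_t(\lambda). \tag{6}
\]

### 6.2 Lower bound – any number of faults –

Proof: (Theorem 4.2, lower bound) *The term \(r\log\gamma\).* Choose \(w(0)=\pm e_1\) so that \(|x_1(1)|\ge1\), and let all later disturbances be zero. If \(\Delta_{11}\) is uniform on \([-\gamma,\gamma]\) and the other entries vanish, then \(\mathbb P(|x_1(2)|\le P)\le P/\gamma\). So \(V\ge\gamma/2\ge\sqrt\gamma\), which settles the case of bounded \(r\).

For large \(r\) we follow [4]. Let \(\Delta\) consist of an \(r\times r\) block of independent \(\mathcal N(0,\sigma^2)\) entries, with \(\sigma=\gamma/(2r)\). It is admissible with probability at least \(0.9\). Let \(\bar x(t)\) be the part of the state in this block, and let \(\rho_t\) be its Euclidean distance from the span of its predecessors. Then \(\rho_1\ge1\).

The past reveals the block only on that span. Given the past, \(\bar x(t+1)\) is therefore Gaussian with covariance \(\sigma^2\rho_t^2I\). For \(t\le r/2\), the orthogonal complement of \(\bar x(1),\dots,\bar x(t)\) has dimension at least \(r/2\). A shift can only decrease the Gaussian measure of a centered ball, so with probability at least \(1-e^{-cr}\),
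\[
\rho_{t+1}\ge\sigma\rho_t\sqrt r/2\ge\rho_t\sqrt\gamma/2\ge\gamma^{1/4}\rho_t .
\]
With probability at least \(0.9\), the peak is at least \(\gamma^{\lfloor r/2\rfloor/4}/\sqrt r\ge\gamma^{r/16}\). Hence \(\log V\ge cr\log\gamma\).

*The second term.* We may assume \(\log k\ge X_0r\log\gamma\) for a large absolute constant \(X_0\), since otherwise the first term suffices. Then \(r=s\), because \(r=\lfloor\sqrt k\rfloor\) would give \(\log k\le2\log\gamma\). Use Section 6.1 with \(m=\lfloor k/s\rfloor\ge\sqrt k\) and all \(a_l=\gamma/s\). Put
\[
X=\frac{\log m}{s\log\gamma}\ge\frac{X_0}2,\qquad M=\lfloor s\sqrt X/2\rfloor,\qquad P=\tfrac14\gamma^{(M-1)/2},\qquad L=m^{1/4}.
\]
Then \(P\ge1\), \(P^M\le m^{s/8}\), and \(G=G(\pi_{i,t})\) has at most \(\sqrt m/4\) elements.

At most \(2^s(|G|m)^{s/2}\le m^{3s/4}\) tuples have more than half of their entries in \(G\). By (5), their \(\pi_{i,t}\)-mass has expectation at most \(m^{-s/8}\) on \(\mathcal E_t\), for \(t\le M\). For every other tuple, the coefficients outside \(G\) have Euclidean norm at least \(\gamma/\sqrt{2s}\ge\sqrt{2\gamma}\). Lemma 6.2, Proposition 2.2(ii) and (6) now give, on \(\mathcal E_t\),
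\[
\psi_{t+1}(\lambda/\sqrt\gamma)\le D_t\psi_t(\lambda)+\xi_t,\qquad\mathbb E[\xi_t\mathbf 1_{\mathcal E_t}]\le\gamma^Mm^{-1/8}. \tag{7}
\]

By Doob's inequality, \(\max_{t<M}D_t\le C\log m\) with probability at least \(15/16\). Iterate (7) from \(\psi_1(\frac12)=0\) up to \(\lambda_M=\frac12\gamma^{-(M-1)/2}\). Proposition 2.2(i), averaged over the nodes, gives \(\mathbb P(\|x(M)\|\le P\mid\mathcal F_{M-1})\le\psi_M(\lambda_M)+\frac14\). Therefore
\[
\mathbb P(\mathcal E_M)\le\tfrac1{16}+\tfrac14+M(C\gamma\log m)^Mm^{-1/8}.
\]
Since \(\log\log m\le\log X+2\log\gamma\), the logarithm of \(M(C\gamma\log m)^M\) is at most \(C(\log X/\sqrt X)\log m\). For large \(X_0\), we obtain \(\mathbb P(\mathcal E_M)<\frac12\). Thus \(\log V\ge\log P\ge c\sqrt{s\log\gamma\log k}\). □

### 6.3 Lower bound – sharp constant –

The preceding argument divides the gain among the parents, and it allows the controller \(\log P\) nats at every step. To avoid the first loss, we put almost all the gain on one parent and use the others to conceal it. To avoid the second, we show that information obtained early is paid for by amplification later.

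Fix \(1<\gamma_1<\gamma\), a number \(0<\alpha\le1\) with \(\gamma_1+(s-1)\alpha\le\gamma\), and \(0<\varepsilon<\frac13\). Constants may now depend on these numbers and on \(s,\gamma\). Use Section 6.1 with \(m=n\) and weights \((\gamma_1,\alpha,\dots,\alpha)\). Put
\[
\log P=\sqrt{2(s-3\varepsilon)\log\gamma_1\log n},\qquad K=e^{(\log n)^{1/4}},\qquad h_*=\lceil\log (KP)\rceil,
\]
\[
M=1+\lceil h_*/\log\gamma_1\rceil,\qquad L=(KP)^2,\qquad S_*=K(sL+1)^s .
\]
Both \(h_*\) and \(M\) have order \(\sqrt{\log n}\), while \(L\) and \(S_*\) are \(n^{o(1)}\).

Call a random variable \(\xi\) *negligible* if \(\mathbb E[|\xi|\mathbf 1_{\mathcal E_M}]\) decays faster than every power of \(\log n\), uniformly over controllers and over any indices. A sum of polylogarithmically many negligible variables is negligible.

Row \(i\) is *exposed* at time \(t\) if \(|S^l_{i,t}|>n^{-\varepsilon}|S_{i,t}|\) for some \(l\). This means that one of its true parents has appreciable posterior probability. Let \(b_t\) be the fraction of exposed rows.

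**Lemma 6.3** There is a negligible \(\xi\) such that the following hold on \(\mathcal E_M\), for all \(1\le t\le M\), all \(l\), and all integers \(0\le h\le h_*\).

(i) \(\psi_t(e^{-h_*})\ge1-\xi\).

(ii) The fraction of rows with \(|S_{i,t}|\le e^{-h}|S_{i,t-1}|\) is at most \(1-\psi_t(e^{-h})+\xi\).

(iii) The fraction of rows with \(|S^l_{i,t}|\ge S_*\) and \(|S^l_{i,t+1}|>(4/\alpha)e^{-h}|S^l_{i,t}|\) is at most \(2D_t\psi_t(e^{-h})+\xi\).

**Lemma 6.4** Let \(t'\le M\), and suppose that \(b_t\) is negligible for \(t\le t'\). There is a negligible \(\xi\) such that on \(\mathcal E_M\), for all \(1\le t\le t'\) and \(\lambda>0\),
\[
\psi_{t+1}(\lambda/\gamma_1)\le\psi_t(\lambda)+\xi, \tag{8}
\]
\[
\psi_{t+1}(2\lambda/\alpha)\le\psi_t(\lambda)^2+\xi\qquad\text{if }s\ge2. \tag{9}
\]

By (8), unpredictability is amplified at rate \(\gamma_1\). By (9), it spreads from a small fraction of the nodes to almost all of them.

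Proof: (Theorem 4.1, lower bound) We first show that \(b_t\) is negligible for all \(t\le M\). Clearly \(b_0=0\). Let \(\tau=\lfloor\varepsilon\log n/h_*\rfloor\). We assume the claim up to time \(t'\) and prove it up to \(\min(M,t'+\tau)\). Since \(M/\tau\) is bounded, this step is used only a bounded number of times.

Take one negligible \(\xi\ge1/K\) that serves in both lemmas, and put \(\eta=(M+8)\xi\). If \(\eta>\frac14\), then \(b_t\le4\eta\). We may therefore work on \(\mathcal E_M\cap\{\eta\le\frac14\}\). For \(1\le t\le t'\), let \(h_t\) be the least integer \(h\ge0\) with \(\psi_t(e^{-h})>1-\eta\). Then \(1\le h_t\le h_*\).

*Step 1: the total information is small.* By (8) and Lemma 6.3(i),
\[
\psi_t\big(e^{-h_*}\gamma_1^{t'-t}\big)\ge1-(M+1)\xi>1-\eta .
\]
Hence \(h_t\le1+(h_*-(t'-t)\log\gamma_1)_+\), and
\[
I:=\sum_{t\le t'}h_t\le\frac{h_*^2}{2\log\gamma_1}+h_*+M=(s-3\varepsilon+o(1))\log n. \tag{10}
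\]
Lemma 6.3 holds for all \(h\) simultaneously, so it applies to the random levels \(h_t\). By part (ii), all but a negligible fraction of the rows satisfy
\[
|S_{i,t'}|\ge n^se^{-I}. \tag{11}
\]

*Step 2: it does not single out one parent.* We claim that all but a negligible fraction of the rows satisfy, for every \(l\),
\[
|S^l_{i,t'}|\le\max\big(S_*,\ n^{s-1+o(1)}e^{-I}\big). \tag{12}
\]
For \(s=1\), the left side equals 1. For \(s\ge2\), consider the recursion \(z_0=1-\eta\), \(z_{j+1}=z_j^2+\xi\). Since \(\eta\ge8\xi\), the gap \(1-z_j\) grows by a factor of at least \(11/8\) per step until \(z_j\le\frac12\). From then on, \(z_{j+1}\le z_j/2+\xi\). As \(\xi\ge1/K\), there is a deterministic \(\mu=O(\log K)\) with \(z_\mu\le3\xi\le\eta\).

By definition, \(\psi_t(e^{1-h_t})\le1-\eta\). For \(t\le t'-\mu-1\), inequality (9) thus gives \(\psi_{t+\mu}((2/\alpha)^\mu e^{1-h_t})\le\eta\). Apply Lemma 6.3(iii) at time \(t+\mu\), with
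\[
h=\big(h_t-1-\lceil\mu\log(2/\alpha)\rceil\big)_+ .
\]
For this \(h\) we have \(\psi_{t+\mu}(e^{-h})\le\eta\), and \(D_{t+\mu}\min(\eta,1)\) is negligible by Cauchy–Schwarz. So, outside a negligible fraction of rows,
\[
|S^l_{i,t+\mu}|\ge S_*\quad\Longrightarrow\quad|S^l_{i,t+\mu+1}|\le e^{-h_t+C\mu}|S^l_{i,t+\mu}|
\]
for all these \(t\) and all \(l\). The sets \(S^l_{i,t}\) decrease from size \(n^{s-1}\). Either \(|S^l_{i,t'}|<S_*\), or
\[
|S^l_{i,t'}|\le n^{s-1}\exp\big(-I+(\mu+1)h_*+C\mu M\big).
\]
Since \(\mu(h_*+M)=o(\log n)\), this proves (12).

*Step 3: advance by \(\tau\) steps.* By (10)–(12), \(|S^l_{i,t'}|/|S_{i,t'}|\le n^{-3\varepsilon+o(1)}\). By Lemma 6.3(i) and (ii), outside a further negligible fraction of rows, \(|S_{i,t}|\) shrinks by a factor of at most \(e^{\tau h_*}\le n^\varepsilon\) up to time \(\min(M,t'+\tau)\). The set \(S^l_{i,t}\) cannot grow. For large \(n\) these rows stay unexposed, which completes the induction.

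We may now apply (8) at all times. Starting from \(\psi_1(1)=0\), and using \(\gamma_1^{-(M-1)}\le e^{-h_*}\), we find \(\psi_M(e^{-h_*})\le M\xi\). Lemma 6.3(i) then forces \((M+1)\xi\ge1\) on \(\mathcal E_M\). Since \(\xi\) is negligible, \(\mathbb P(\mathcal E_M)\to0\). Finally, \(\gamma_1<\gamma\) and \(\varepsilon>0\) were arbitrary. □

## 7 Discussions

We have determined how much damage a sparse fault can force. The cascade raises the signal-to-noise ratio of the data that are used to stop it. For this reason, about \(\sqrt{2s\log n/\log\gamma}\) steps of growth are both sufficient and unavoidable. When the total number of faults is fixed, the peak is bounded independently of the size of the network, because the controller only has to learn the entries that close feedback loops.

The controllers are randomized and measure the full state. Their fitting step enumerates supports, which takes polynomial time only for fixed sparsity. Theorem 4.1 is asymptotic, and its lower-order terms are large. We leave open the minimax peak for deterministic controllers, the case of output feedback, and uniform bounds in the range \(1<\gamma<4r\).

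## A Proofs

Proof: (Lemma 5.1) Round the entries of each \(\theta_a\) toward zero, to multiples of \(\eta/(2rZ_M)\). There are at most \((5\gamma rZ_MN/\eta)^r\) rounded vectors. They satisfy condition 1 with \(9\gamma\), condition 2 with \(\eta/2\), and condition 3.

Fix \(d\) rounded vectors and suitable indices \(j_a\). At time \(t\), condition on the past, on \(g(t)\), and on all entries of \(p(t)\) other than \(p(t)[j_1],\dots,p(t)[j_d]\). By condition 3, the \(a\)-th constraint involves only \(p(t)[j_a]\). It confines that entry to an interval of length at most \(36\gamma/\eta\). All \(d\) constraints thus hold with conditional probability at most \((18\gamma^{1-t}/\eta)^d\). Multiply over \(t\) and sum over the rounded vectors. □

Proof: (Lemma 6.1) The state \(x(t-1)\) is a function of the residuals up to time \(t-1\). The likelihood of the tuples is therefore proportional to
\[
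\prod_i\prod_{t'\le t}\varphi\big(y_i(t')-\theta_{J_i}\cdot x(t'-1)\big).
\]
It factors over the rows, and the \(i\)-th factor is a constant times the indicator of \(S_{i,t}\). This gives the conditional laws and the first identity in (5). Next,
\[
\mathbb E\Big[\frac{\mathbf 1\{|x_i(t)|\le P\}}{2q_{i,t}(y_i(t))}\ \Big|\ \mathcal F_{t-1}\Big]\le P,
\]
because the indicator restricts \(y_i(t)\) to a known interval of length \(2P\). Iterating from \(|S_{i,0}|=m^s\) gives the inequality in (5). □

Proof: (Lemma 6.2) The size bound follows from \(\sum_j\pi(j\in J)\le s\). Condition on \(\mathcal F_{t-1}\) and \(y_i(t)\), and also on the \(l\)-th entry of \(J_i\) if \(\pi=\pi^l_{i,t}\). This fixes \(\pi\). Condition further on \(x_j(t)\) for \(j\in G(\pi)\). By Lemma 6.1, the other \(x_j(t)\) are independent, and their densities are translates of \(q_{j,t}\). Let \(\bar q\) be the conditional mean of \(q\).

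Changing one \(x_j(t)\) changes \(q(y)\) by at most \(\pi(j\in J)/2\). The Efron–Stein inequality bounds the conditional variance of \(q(y)\) by
\[
\tfrac14\sum_{j\notin G(\pi)}\pi(j\in J)^2\le s/(4L).
\]
Hence \(\xi=\int_{|y|\le\gamma P+1}|q-\bar q|\) has mean at most \((\gamma P+1)\sqrt{s/L}\). On \(\mathcal E_t\), the density \(q\) vanishes outside this interval, so \(\Psi_\lambda(q)\le\Psi_\lambda(\bar q)+\xi\). Convexity and translation invariance complete the proof. □

The last two proofs use the following *averaging principle*. The average of \(n\) bounded, conditionally independent variables differs from its conditional mean by \(O(n^{-1/2})\) in expectation, and hence by a negligible amount.

Proof: (Lemma 6.3) There are \(O(\log n)\) choices of \((t,l,h)\), so it suffices to treat each one.

On \(\mathcal E_M\), the fraction of nodes with \(|x_i(t)|\le P\) is 1. By Proposition 2.2(i), its mean given \(\mathcal F_{t-1}\) is at most \(\psi_t(e^{-h_*})+2/K\). Averaging gives (i).

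By (5), the event in (ii) implies \(q_{i,t}(y_i(t))\le e^{-h}\). Proposition 2.2(i) and averaging give (ii).

For (iii), let \(\lambda=e^{-h}\), and condition on \(\mathcal F_t\) and on the \(l\)-th entries of all the \(J_i\). The residuals \(y_i(t+1)\) are then independent. Their densities \(q_i^l\) are those of Lemma 6.2 with \(\pi=\pi^l_{i,t}\), and \(|S^l_{i,t+1}|=2q_i^l(y_i(t+1))|S^l_{i,t}|\). A row with \(|S^l_{i,t}|\ge S_*\) is therefore counted in (iii) with conditional probability at most \(2\Psi_{\lambda/\alpha}(q_i^l)\).

For such a row, the tuples lying entirely in \(G(\pi^l_{i,t})\) have mass at most \(1/K\). Any other tuple has an entry outside this set, with coefficient at least \(\alpha\). Lemma 6.2 and Proposition 2.2(ii) with \(d=1\) give
\[
\Psi_{\lambda/\alpha}(q_i^l)\le\sum_J\pi^l_{i,t}(J)\sum_{l'}\Psi_\lambda(q_{j_{l'},t})+\frac1K+\xi_i,\qquad\mathbb E\xi_i=O(1/K).
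\]
Given \(\mathcal F_t\), the double sums are independent over \(i\) and bounded by \(s\), and \(\pi^l_{i,t}\) has mean \(\pi_{i,t}\). Averaging twice and using (6) proves (iii). □

Proof: (Lemma 6.4) Let \(\beta_t\) be the average over \(i\) of the \(\pi_{i,t}\)-probability that \(J\) meets \(G(\pi_{i,t})\). Separating the tuples in which some entry has marginal probability above \(n^{-\varepsilon}\) in its position gives
\[
\beta_t\le\mathbb E[b_t\mid\mathcal F_t]+s(sL+1)n^{-\varepsilon}.
\]
By averaging, \(\beta_t\) is negligible for \(t\le t'\). Averaging given \(\mathcal F_{t-1}\) shows that \(\mathbb E[\beta_t\mid\mathcal F_{t-1}]\) is negligible too.

We next show that the posterior law of two parents, averaged over the rows, stays close to uniform. Let \(Q_{i,t}\) be the \(n\times n\) matrix of the law of \((j_1,j_2)\) under \(\pi_{i,t}\). If \(s=1\), let \(j_2\) be an independent uniform dummy index. Put \(\bar Q_t=\frac1n\sum_iQ_{i,t}\), so that all entries of \(\bar Q_0\) equal \(n^{-2}\). We claim that
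\[
\sup_{f,g\in[0,1]^n}\big|f^{\mathsf T}(\bar Q_t-\bar Q_0)g\big|\quad\text{is negligible for }t\le t'. \tag{13}
\]

Given \(\mathcal F_{t-1}\), the matrices \(Q_{i,t}\) are independent with means \(Q_{i,t-1}\). Let \(Q_i^\circ\) be the part of \(Q_{i,t}\) that comes from tuples avoiding \(G(\pi_{i,t})\). The remaining parts contribute at most \(\beta_t+\mathbb E[\beta_t\mid\mathcal F_{t-1}]\) to \(|f^{\mathsf T}(\bar Q_t-\bar Q_{t-1})g|\).

The row and column sums of \(Q_i^\circ\) are at most \(1/L\), so \(\|Q_i^\circ\|_2\le1/L\). The symmetric matrices
\[
\sum_i\mathbb E[Q_i^\circ Q_i^{\circ\mathsf T}\mid\mathcal F_{t-1}],\qquad\sum_i\mathbb E[Q_i^{\circ\mathsf T}Q_i^\circ\mid\mathcal F_{t-1}]
\]
have nonnegative entries and row sums at most \(D_{t-1}/L\). Their spectral norms obey the same bound.

The matrix Bernstein inequality [15, Theorem 6.1.1] states that independent centered \(n\times n\) matrices with \(\|Y_i\|_2\le R\) satisfy
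\[
\mathbb E\Big\|\sum_iY_i\Big\|_2\le\sqrt{2\sigma^2\log2n}+\tfrac13R\log2n,
\]
where \(\sigma^2\) bounds the spectral norms of \(\sum\mathbb EY_iY_i^{\mathsf T}\) and \(\sum\mathbb EY_i^{\mathsf T}Y_i\). Apply it conditionally to \(Y_i=Q_i^\circ-\mathbb E[Q_i^\circ\mid\mathcal F_{t-1}]\), with \(R=2/L\) and \(\sigma^2=D_{t-1}/L\). Then \(\|\sum_iY_i\|_2\) is negligible. It bounds \(\frac1n|f^{\mathsf T}\sum_iY_ig|\), because \(\|f\|_2\|g\|_2\le n\). Summing over time proves (13).

Now let \(f_j=\Psi_\lambda(q_{j,t})\), and apply Lemma 6.2 with \(\pi=\pi_{i,t}\). For a tuple avoiding \(G(\pi)\), Proposition 2.2(ii) bounds its term at level \(\lambda/\gamma_1\) by \(f_{j_1}\). If \(s\ge2\) and \(j_1\ne j_2\), it bounds its term at level \(2\lambda/\alpha\) by \(f_{j_1}f_{j_2}\).

Tuples meeting \(G(\pi)\) have average mass \(\beta_t\), and tuples with \(j_1=j_2\) have expected mass \(1/n\). By (13), the averages of \(f_{j_1}\) and of \(f_{j_1}f_{j_2}\) equal \(\psi_t(\lambda)\) and \(\psi_t(\lambda)^2\), up to a negligible error bound that does not depend on \(\lambda\). This proves (8) and (9). □

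## B Assumption relaxation

Full actuation is not needed for a subpolynomial peak. Consider \(x(t+1)=Ax(t)+Bu(t)+w(t)\) with at most \(n\) inputs, and with initial state and disturbances as in Section 3. Call \((A,B)\) *\((\nu,\gamma)\)-controllable* if \(\|[A\ B]\|\le\gamma\) and \(\mathcal C=[B,AB,\dots,A^{\nu-1}B]\) has a right inverse \(R\) with \(\|R\|,\|R^{\mathsf T}\|\le\gamma\).

**Theorem B.1** Fix \(s\), \(\nu\) and \(\gamma>1\). Suppose that a known \((\nu,\gamma)\)-controllable pair switches, at an unknown time, to an unknown \((\nu,\gamma)\)-controllable pair. Suppose that the change in \([A\ B]\) has norm at most \(\gamma\) and at most \(s\) nonzero entries per row. Then some controller achieves \(\sup_t\|x(t)\|\le\exp(C\sqrt{\log n})\) with probability at least \(1-1/n\), where \(C=C(s,\nu,\gamma)\).

Proof: Every \(\nu\) steps, apply the nominal deadbeat input sequence \(-RA^\nu x\). Raise an alarm when the nominal one-step residual exceeds 1 in norm. Until then the trajectory is that of the nominal system under an admissible disturbance, so the state at the alarm is \(O(1)\). From now on \(A,B,\mathcal C,R\) refer to the faulty pair.

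Run \(M\) rounds of \(\nu+1\) steps. In round \(t\), all input entries are independent and uniform on \([-\gamma^t,\gamma^t]\). The states stay below \(e^{O(M)}\). For each row, choose an admissible change that fits the last transition of every round within 1.

Let \(z(t)\) be the regressor \((x,u)\) of that transition, minus the \(O(1)\) contribution of the disturbances during the round. The error \(\theta=(\theta_x,\theta_u)\) of a fitted row satisfies \(|\theta\cdot z(t)|=O(1)\). As a function of the inputs in round \(t\), the quantity \(\theta\cdot z(t)\) is affine, with coefficient vector \((\mathcal C^{\mathsf T}\theta_x,\theta_u)\). Since \(\theta_x=R^{\mathsf T}\mathcal C^{\mathsf T}\theta_x\), one coefficient has magnitude at least \(\|\theta\|/\gamma\).

Fix a small constant \(\eta\) and round as in Lemma 5.1. There are at most \(n^se^{O(M)}\) rounded rows. Each one whose error exceeds \(\eta/2\) survives round \(t\) with conditional probability \(O(\gamma^{-t})\). All fitted entries are therefore within \(\eta\), except with probability at most \(n^{s+1}e^{O(M)}\gamma^{-M^2/2}\). This is at most \(1/n\) for \(M=\lceil C\sqrt{\log n}\rceil\).

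The estimates then satisfy \(\|\hat{\mathcal C}-\mathcal C\|+\|\hat A^\nu-A^\nu\|=O(\eta)\). For small \(\eta\), the matrix \(R(\hat{\mathcal C}R)^{-1}\) is a right inverse of \(\hat{\mathcal C}\) with norm at most \(2\gamma\). The controller chooses any right inverse \(\hat R\) with this bound, and applies \(-\hat R\hat A^\nu x\) every \(\nu\) steps. The resulting \(\nu\)-step transition matrix is
\[
A^\nu-\hat A^\nu+(\hat{\mathcal C}-\mathcal C)\hat R\hat A^\nu ,
\]
which has norm at most \(\frac12\) for small \(\eta\). The state remains below \(e^{O(M)}\). □
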